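\documentclass[10pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Diam}{\ensuremath{\mathcal{D}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Simple Computation of Small Cuts via a Fixed Circulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pritchard and Thurimella showed that a synchronous network with a leader and
$O(\log |V|)$-bit messages can find its cut edges and cut pairs in
$O(\Diam)$ time, and its cut vertices in $O(\Diam+\Delta/\log|V|)$ time. Here
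the network is a connected simple graph $(V,E)$ of diameter $\Diam$ and
maximum degree $\Delta$. Their algorithms sample a random circulation and then
verify the answer.

We give a short, elementary proof of these results by deterministic algorithms
with the same time bounds and no larger message bounds. For cut edges and cut
pairs, we number the vertices in preorder of a spanning tree and send the flow
$(x-y,\,x^2-y^2,\,x^3-y^3,\,x^4-y^4)$ along each non-tree edge from $x$ to $y$.
The analysis consists of checking the sign of one polynomial of degree at most
four. For cut vertices, it is enough to take unions of bit vectors up the tree.
A fifth coordinate in the flow also recovers their sequential and parallel
bounds for cut pairs.
\end{abstract}

\section{Introduction}
Throughout, $G=(V,E)$ is a connected simple graph with at least two vertices,
diameter $\Diam$ and maximum degree $\Delta$. Inside bounds we write $V$ and
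$E$ for $|V|$ and $|E|$. We look for three kinds of \emph{small cuts}:
\begin{itemize}
\item \emph{cut vertices}, the vertices whose removal disconnects $G$;
\item \emph{cut edges}, the edges whose removal disconnects $G$;
\item \emph{cut pairs}, the pairs of non-cut edges whose joint removal
disconnects $G$.
\end{itemize}
Cut pairs are reported through \emph{cut classes}, the maximal sets of two or
more edges any two of which form a cut pair.

Pritchard and Thurimella \cite{PT11} find small cuts by means of circulations.
Every circulation has zero net flow across a cut, and a random one is unlikely
to balance on an edge set by accident. Much of their work goes into detecting
the accidents that remain possible. We observe that one explicit circulation
has no accidents on the sets that matter. In preorder, one side of a candidate
cut is the symmetric difference of at most two intervals, so a polynomial of
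degree at most four is negative on that side and positive on the other. If the
flow on each non-tree edge is the drop in this polynomial, then all non-tree
edges cross in the same direction and cannot cancel. Four coordinates
accommodate all such polynomials at once.

{\bf The Distributed Model.} We work in $\mathcal{CONGEST}$ \cite{Pel00} with
the conventions of \cite{PT11}. The vertices are processors with distinct
$O(\log V)$-bit IDs, and one of them is the leader. In each synchronous round,
an edge can carry one $O(\log V)$-bit message in each direction. Time is
measured in rounds. Output is local: a vertex learns whether it is a cut
vertex, and the ends of an edge learn whether it is a cut edge and whether it
lies in a cut pair. In the last case they also learn a label that identifies
its cut class.

\subsection{Existing Results}
{\bf Randomized.} The three main results of \cite{PT11} are listed in
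Table~\ref{tab:main}. They are first proved in Monte Carlo form, from the
duality between the cut and cycle spaces, with a rank computation for cut
vertices. Three different verifiers then make the algorithms Las Vegas. A
fourth verifier, built on cactus graphs and ear decompositions, serves the
parallel algorithm. Parter and Petruschka \cite{PP22} later used graph sketches
to find cut vertices with high probability in $\Diam\cdot\mathrm{polylog}\,V$
time, which is faster when $\Delta$ is large.

{\bf Deterministic.} Pritchard \cite{Pri06} finds cut edges in $O(\Diam)$ time
and $O(E)$ messages using Tarjan's criterion \cite{Tar74}. Daga \cite{Dag20}
finds minimum cuts of size two in $O(\Diam)$ time. He works with the sizes of
subtree boundaries and of their intersections, develops a semigroup framework
for aggregating over the tree, and distinguishes the ways in which a cut can
meet the tree. For cut vertices there are algorithms with time
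$O(\Diam+\sqrt{V}\log^* V)$ by Thurimella \cite{Thu97} and
$\mathrm{poly}(\Diam\Delta)$ by Parter \cite{Par19}.

\subsection{Our Contributions}
\begin{thm}\label{thm:main}
In the model above, there are deterministic algorithms that compute
\begin{itemize}
\item[(a)] all cut edges in $O(\Diam)$ time and $O(E)$ messages;
\item[(b)] all cut classes in $O(\Diam)$ time and $O(E+V\Diam)$ messages;
\item[(c)] all cut vertices in $O(\Diam+\Delta/\log V)$ time and
$O(E+V\Delta/\log V)$ messages.
\end{itemize}
\end{thm}

Since $V-1\le E\le V^2$ and $1\le\Diam<V$, Theorem~\ref{thm:main} implies the
three results of \cite{PT11}, in both their Monte Carlo and Las Vegas forms.
Part (a), and deterministic $O(\Diam)$ time for cuts of two edges, were known
as noted above. We know of no earlier deterministic algorithm with the bounds
of (c); the question is raised in \cite[\S 9]{PT11}.

\begin{table}[ht]
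\begin{center}
\begin{tabular}{cccc}
\hline\hline
Cuts & Time & Messages in \cite{PT11} (randomized) & Messages here (deterministic)\\
\hline
Edges & $O(\Diam)$ & $O(E)$ & $O(E)$\\
Pairs & $O(\Diam)$ & $O(\min\{V^2,E\Diam\})$ & $O(E+V\Diam)$\\
Vertices & $O(\Diam+\Delta/\log V)$ & $O(E(1+\Delta/\log V))$ & $O(E+V\Delta/\log V)$\\
\hline\hline
\end{tabular}
\caption{The main bounds of \cite{PT11} and those of
Theorem~\ref{thm:main}.}\label{tab:main}
\end{center}
\end{table}

{\bf The Proof.} Our main contribution is the simpler argument. It uses no
probability, no dimension or rank argument, and no verifier. The only result it
imports is the construction of a breadth-first search tree. All cut pairs are
recognized by one equality test, wherever they sit in the tree. The algorithm
for them is also shorter than the Monte Carlo algorithm of \cite{PT11}. Each
vertex queries just two neighbours, so no protocol for suppressing duplicate
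messages is needed, and the graph is not first split into 2-edge-connected
components.

{\bf Sequential and Parallel.} A short supplement, which
Theorem~\ref{thm:main} does not use, recovers the linear-time sequential bound
and the Las Vegas parallel bound of \cite{PT11} for cut edges and cut pairs.
Our circulation is designed for cuts of at most two edges. It does not replace
sampling as a test for larger edge sets.

\subsection{Other Related Work}
From \cite{PT11} we keep the idea of comparing flows, the completion of a
circulation along a tree, and the pipelined exchange of ancestor lists. The
polynomial in Lemma~\ref{lmma:key} is the classical device used to describe the
faces of cyclic polytopes \cite{Gal63}. The test for closed vertices in
Section~\ref{sec:vertices} is a condition of Tarjan and Vishkin \cite{TV85},
which also occurs in a verifier of \cite{PT11}. Having $v$ decide how the parts
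of the tree around it are reconnected is the approach of \cite{PP22}.

Sampling has been derandomized in other settings. Nadara et al.\ \cite{NRSS21}
do so for sequential 3-edge cuts, using depth-first search. Long, Pettie and
Saranurak \cite{LPS26} use a sparse cycle basis, computed centrally, to obtain
$O(\log^2 V)$-bit labels for cuts of any size. Integer sums in which internal
edges cancel and a positivity argument controls the crossing edges appear in
the expander-based connectivity oracles of Parter and Tzalik \cite{PTz26}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} defines the circulation and proves the key lemma.
Section~\ref{sec:basic} derives a criterion for each kind of small cut, and
Section~\ref{sec:dist} implements the criteria to prove
Theorem~\ref{thm:main}. Section~\ref{sec:par} contains the sequential and
parallel supplement.

\section{Preliminaries on Circulations}\label{sec:prelim}
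Fix a spanning tree $T$ with root $r$. For $v\ne r$, let $p(v)$ be the parent
of $v$ and put $e_v=\{v,p(v)\}$. A vertex counts as its own ancestor and
descendant, and $T_v$ is the set of descendants of $v$. A non-tree edge
together with the tree path between its ends is a \emph{fundamental cycle}. We
name the vertices $1,\dots,|V|$ in preorder. Then $T_v$ is the set of integers
in the interval
\[
I_v=(a_v,b_v),\qquad a_v=v-\tfrac12,\quad b_v=v+|T_v|-\tfrac12 .
\]
For $Y\subseteq V$, let $\delta(Y)$ be the set of edges between $Y$ and
$V\setminus Y$. The tree edges in $\delta(Y)$ determine $Y$ up to
complementation, because a walk in $T$ changes sides exactly at those edges.
The single tree edge $e_u$ corresponds to $Y=T_u$, and two tree edges $e_u,e_v$
correspond to the symmetric difference $Y=T_u\sd T_v$.

\begin{fact}\label{fact:cut}
An edge $e$ is a cut edge iff $\{e\}=\delta(Y)$ for some $Y$. Two non-cut edges
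$e,f$ form a cut pair iff $\{e,f\}=\delta(Y)$ for some $Y$, and in that case
every cycle through $e$ contains $f$.
\end{fact}
\begin{proof}
Removing a nonempty set $\delta(Y)$ disconnects $G$. If $F$ is a minimal edge
set whose removal disconnects $G$, then a component $Y$ of what remains has
$\varnothing\ne\delta(Y)\subseteq F$, so $\delta(Y)=F$. Finally, a cycle enters
$Y$ as often as it leaves.
\end{proof}

\subsection{A Fixed Circulation}
\begin{defn}\label{defn:phi}
For a non-tree edge $\{x,y\}$, the \emph{flow} from $x$ to $y$ is
\[
\phi(x,y)=(x-y,\;x^2-y^2,\;x^3-y^3,\;x^4-y^4).
\]
For $v\ne r$, let $\sigma_v$ be the sum of $\phi(x,y)$ over all $x\in T_v$ and
all non-tree neighbours $y$ of $x$. The flow on $e_v$ is given by
$\phi(p(v),v)=\sigma_v$ and $\phi(v,p(v))=-\sigma_v$.
\end{defn}

Each coordinate of a flow is at most $V^6$ in absolute value, so a flow takes
$O(\log V)$ bits. Reversing an edge negates its flow. Hence the edges inside
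$T_v$ cancel in $\sigma_v$, which is therefore the flow leaving $T_v$ on
non-tree edges. It follows that the total flow out of each set $T_v$ is zero.
Outflow is additive over disjoint vertex sets. Subtracting the subtrees of the
children of $v$ shows that the flow out of $\{v\}$ is zero, and so
\begin{equation}\label{eq:cons}
\text{the total flow out of every set $Y\subseteq V$ is zero.}
\end{equation}

\begin{lmma}\label{lmma:key}
Suppose that $\delta(Y)$ has one or two tree edges, and that
$F\subseteq\delta(Y)$ contains them. Then $F=\delta(Y)$ iff the flow out of $Y$
along $F$ is zero.
\end{lmma}
\begin{proof}
By \eqref{eq:cons}, it suffices to show that a nonempty set of non-tree edges
leaving $Y$ cannot have total flow zero. After complementing if necessary, $Y$
is $T_u$ or $T_u\sd T_v$. Accordingly, put
\[
g(t)=(t-a_u)(t-b_u)\qquad\text{or}\qquad g(t)=(t-a_u)(t-b_u)(t-a_v)(t-b_v).
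\]
Then $g$ is negative on $Y$ and positive on $V\setminus Y$. Let $\alpha$ be the
vector of coefficients of $t,t^2,t^3,t^4$ in $g$. Every non-tree edge from
$x\in Y$ to $y\notin Y$ has $\alpha\cdot\phi(x,y)=g(x)-g(y)<0$, so no nonempty
sum of such flows vanishes.
\end{proof}

\section{Basic Criteria}\label{sec:basic}

\subsection{Recognizing Cut Edges}
\begin{prop}\label{prop:edge}
An edge is a cut edge iff its flow is zero.
\end{prop}
\begin{proof}
A non-tree edge is not a cut edge, and its flow is nonzero. A tree edge $e_v$
is a cut edge iff $\delta(T_v)=\{e_v\}$, so Lemma~\ref{lmma:key} applies with
$Y=T_v$ and $F=\{e_v\}$.
\end{proof}

\subsection{Recognizing Cut Pairs and Cut Classes}
\begin{prop}\label{prop:pair}
Let $e,f$ be distinct edges of a fundamental cycle $C$, directed the same way
around $C$. They form a cut pair iff $\phi(e)=\phi(f)$.
\end{prop}
\begin{proof}
Neither is a cut edge, and at least one is a tree edge. Choose $Y$ so that the
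tree edges of $\delta(Y)$ are exactly the tree edges among $e,f$. As $Y$ is
unique up to complementation, Fact~\ref{fact:cut} says that $\{e,f\}$ is a cut
pair iff $\delta(Y)=\{e,f\}$.

Since $C$ meets $\delta(Y)$ in an even number of edges, its one non-tree edge
lies in $\delta(Y)$ precisely when that edge is $e$ or $f$. Thus
$C\cap\delta(Y)=\{e,f\}$, so $C$ leaves $Y$ on one of these edges and returns
on the other. The flow out of $Y$ along $\{e,f\}$ is therefore
$\pm(\phi(e)-\phi(f))$, and Lemma~\ref{lmma:key} finishes the proof.
\end{proof}

By Fact~\ref{fact:cut}, no cut pair has just one edge on $C$. This gives the
following.

\begin{cor}\label{cor:class}
Group the edges of a fundamental cycle $C$ by their flow in a fixed direction
around $C$. The groups with at least two edges are exactly the cut classes of
$G$ that meet $C$.
\end{cor}

\subsection{Recognizing Cut Vertices}\label{sec:vertices}
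No circulation is needed here. Call a vertex $u\ne r$ \emph{closed} if every
neighbour of every vertex of $T_u$ lies in $T_{p(u)}$, and \emph{open}
otherwise. The children of $r$ are closed, so every $x\ne r$ has a lowest
closed ancestor, which we denote by $c(x)$.

\begin{lmma}\label{lmma:closed}
If $u$ is closed and $x\in T_u$ has a neighbour outside $T_u$, then $c(x)=u$.
\end{lmma}
\begin{proof}
Otherwise $c(x)$ is a proper descendant of $u$, and all neighbours of $x$ lie
in $T_{p(c(x))}\subseteq T_u$.
\end{proof}

Let each vertex $v$ give its closed children $u$ distinct indices
$i(u)\in\{1,\dots,\Delta\}$. Divide $V\setminus\{v\}$ into \emph{pieces}: piece
$i(u)$ is $T_u$, and if $v\ne r$, piece $0$ is everything else. Each piece
induces a connected subgraph of $G$. Indeed, piece $0$ consists of the
connected set $V\setminus T_v$ and the subtrees of the open children, each of
which has an edge to $V\setminus T_v$. Let $H_v$ be the graph on the pieces in
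which two pieces are adjacent if an edge of $G$ joins them. Then
\begin{equation}\label{eq:H}
\text{$v$ is a cut vertex iff $H_v$ is disconnected.}
\end{equation}

By Lemma~\ref{lmma:closed}, a vertex $x\ne r$ needs to report to just one of
its ancestors, namely $v=p(c(x))$. Its report is a set
$N(x)\subseteq\{0,\dots,\Delta\}$, formed as follows. For each neighbour
$y\notin T_{c(x)}\cup\{v\}$, insert $i(c(y))$ if $p(c(y))=v$, and insert $0$
otherwise. Such a $y$ lies in $T_v\setminus\{v\}$, so $c(y)$ is defined.

\begin{prop}\label{prop:vertex}
If $u$ is a closed child of $v$, then the set of indices of the pieces adjacent
to $T_u$ in $H_v$ is $\bigcup_{x:\,c(x)=u}N(x)$.
\end{prop}
\begin{proof}
By Lemma~\ref{lmma:closed}, the edges examined in forming these sets are
exactly the edges $\{x,y\}$ with $x\in T_u$ and $y$ in another piece. If
$y\in T_w$ for a closed child $w$ of $v$, the same lemma gives $c(y)=w$, so $x$
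inserts $i(w)$. If $y$ is in piece $0$, then no ancestor of $y$ is a closed
child of $v$, so $x$ inserts $0$.
\end{proof}

\section{Distributed Implementation}\label{sec:dist}
Take $T$ to be a breadth-first search tree rooted at the leader, so that its
height $h$ is at most $\Diam$. Standard flooding, followed by a convergecast
and a broadcast, builds $T$ in $O(\Diam)$ time and $O(E)$ messages
\cite[Ch.~3--5]{Pel00}. Each vertex then knows its parent, children and depth,
as well as $h$, $|V|$ and $\Delta$.

A \emph{sweep} sends at most one message over each tree edge, one level per
round, either up from the deepest level or down from the root. It costs $h$
rounds and fewer than $V$ messages. Sweeps in the same direction that start in
consecutive rounds never use an edge simultaneously. So $k$ independent sweeps
in one direction cost $O(h+k)$ time and $O(kV)$ messages.

All three algorithms begin by computing the preorder. An upward sweep finds the
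sizes $|T_v|$. In a downward sweep, each vertex keeps the first number of its
interval and divides the rest among its children. Neighbours then exchange
numbers. This takes $O(\Diam)$ time and $O(E)$ messages.

\subsection{The Circulation and Cut Edges}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In one upward sweep, each $v\ne r$ adds the flows leaving it on non-tree edges
to the values received from its children. The result is $\sigma_v$, which it
sends to $p(v)$. Both ends of every edge now know its flow, and
Proposition~\ref{prop:edge} applies.
\end{proof}

\subsection{Cut Pairs}
The \emph{list} of a vertex $x$ consists of the triples $(v,p(v),\sigma_v)$ for
the ancestors $v\ne r$ of $x$. The lists of the two ends of a non-tree edge
determine its fundamental cycle and all flows on that cycle. We label a cut
class by its lexicographically least edge.

\begin{algorithm}[ht]
\caption{Label every edge that lies in a cut pair by its cut class.}\label{alg:pair}
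\begin{algorithmic}[1]
\State Compute $\phi$, and let every vertex learn its list.
\State Each $x$ that has non-tree neighbours picks the smallest and the largest
of them, and fetches their lists.
\State For each picked $y$, vertex $x$ finds the cut classes on the fundamental
cycle of $\{x,y\}$ by Corollary~\ref{cor:class}. If $\{x,y\}$ is in one of
them, $x$ sends its label to $y$.
\State Whenever $x$ has found a label for $e_v$, with $v$ an ancestor of $x$,
the label is passed up to $v$ and $p(v)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Run Algorithm~\ref{alg:pair}. By Corollary~\ref{cor:class}, every label it
assigns is correct. We check that every edge of a cut class $K$ is labelled.
Removing non-tree edges cannot disconnect $G$, so $K$ contains a tree edge. Let
$e_v$ be any such edge. It is not a cut edge, so some $x\in T_v$ has a non-tree
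neighbour outside $T_v$. Because $T_v$ is an interval, one of the neighbours
$y$ picked by $x$ is outside $T_v$. The fundamental cycle of $\{x,y\}$ contains
$e_v$, and hence all of $K$. So $x$ finds $K$, and $e_v$ is labelled in Step 4.
The only possible non-tree edge of $K$ is $\{x,y\}$, which is handled in
Step 3.

Step 1 uses $h$ downward sweeps, the $j$th of which carries the triple of each
depth-$j$ vertex to its descendants. Step 2 transfers at most $2V$ lists of
length at most $h$, and each edge carries at most one list in each direction.
Step 3 takes one round. Step 4 uses $h$ upward sweeps, the $j$th of which
serves the edges $e_v$ with $v$ at depth $j$. All labels found for one edge
agree, so a vertex forwards just one copy. The total is $O(\Diam)$ time and
$O(E+V\Diam)$ messages.
\end{proof}

\subsection{Cut Vertices}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
In an upward sweep, each $u\ne r$ sends its parent the smallest and the largest
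vertex that has a neighbour in $T_u$. Each vertex thereby learns which of its
children are closed, and it indexes them. A downward sweep gives each $x\ne r$
the record $(I_{c(x)},\,p(c(x)),\,i(c(x)))$: a parent makes a new record for a
closed child and passes its own record to an open child. Neighbours exchange
records, and each $x\ne r$ computes $N(x)$. So far we have used $O(\Diam)$ time
and $O(E)$ messages.

Now each $x\ne r$ sends its parent the union of $N(x)$ and the sets received
from its \emph{open} children. The set sent by a closed vertex $u$ is then
$\bigcup_{x:\,c(x)=u}N(x)$. Every edge of $H_v$ has an end other than piece
$0$, so by Proposition~\ref{prop:vertex} each $v$ learns $H_v$ and can apply
\eqref{eq:H}. The sets are $(\Delta+1)$-bit vectors and union acts bitwise, so
this step splits into $O(1+\Delta/\log V)$ independent upward sweeps. They cost
$O(\Diam+\Delta/\log V)$ time and $O(V+V\Delta/\log V)$ messages.
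\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sequential and Parallel Cut Pairs}\label{sec:par}
Proposition~\ref{prop:pair} compares flows along one fundamental cycle. With
shared memory it is more convenient to sort all edges at once. To permit this,
append a fifth coordinate $xy(x-y)$ to $\phi(x,y)$ on non-tree edges, and
define the flows on tree edges as before. Reversing an edge still negates its
flow, so \eqref{eq:cons}, Lemma~\ref{lmma:key} and Proposition~\ref{prop:edge}
continue to hold.

\begin{prop}\label{prop:global}
With five coordinates, two distinct non-cut edges form a cut pair iff their
flows agree up to sign.
\end{prop}
\begin{proof}
The flows of a cut pair agree up to sign by Fact~\ref{fact:cut} and
\eqref{eq:cons}. For the converse, associate with $w\in\Z^5$ the polynomial
$Q_w(t)=w_1t^2-w_2t+w_5$, which is linear in $w$. Call a root \emph{rising} if
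the derivative there is positive. Each $Q_w$ has at most one rising root. On a
non-tree edge,
\[
Q_{\phi(x,y)}(t)=(x-y)(t-x)(t-y),
\]
with rising root $x$. If $x\in T_v$ and $y\notin T_v$, this polynomial is
therefore negative at $a_v$ and positive at $b_v$. When $e_v$ is not a cut
edge, $Q_{\sigma_v}$ is a nonempty sum of such polynomials. So it has exactly
one root in $I_v$, and that root is rising.

Now take two non-cut edges whose flows agree up to sign. They are not both
non-tree edges, since the roots determine such an edge. If they are $e_v$ and a
non-tree edge $\{x,y\}$, name the ends so that $\sigma_v=\phi(x,y)$. The only
root in $I_v$ is then $x$, so $x\in T_v$ and $y\notin T_v$; put $Y=T_v$. If
they are $e_u$ and $e_v$, put $Y=T_u\sd T_v$. When $\sigma_u=\sigma_v$, the
rising root lies in $I_u\cap I_v$, so $T_u$ and $T_v$ are nested. When
$\sigma_u=-\sigma_v$, the only root of $Q_{\sigma_u}$ in $I_u$ is rising and
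its only root in $I_v$ is not. Neither interval then contains the other, so
$T_u$ and $T_v$ are disjoint. In each case the two edges lie in $\delta(Y)$ and
carry zero total flow out of $Y$. By Lemma~\ref{lmma:key} they are all of
$\delta(Y)$.
\end{proof}

Assume words of $\Theta(\log V)$ bits. Let $t_s(n)$, $s_s(n)$ and $w_s(n)$ be
the time, space and work needed to sort $n$ integers of $O(\log n)$ bits on an
EREW PRAM.

\begin{cor}
The cut edges and cut classes can be computed deterministically in $O(E)$
sequential time. On an EREW PRAM they can be computed by a Las Vegas algorithm
in expected $O(\log V+t_s(E))$ time, $O(E+s_s(E))$ space and $O(E+w_s(E))$
work.
\end{cor}
\begin{proof}
Compute any spanning tree, its preorder and the subtree sums $\sigma_v$. Give
each edge as its key the lexicographically larger of its two opposite flows,
and sort the edges by key. By Propositions \ref{prop:edge} and
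\ref{prop:global}, key zero marks the cut edges and the repeated nonzero keys
mark the cut classes.

Sequentially, a constant number of radix sort passes suffices. In parallel we
use two standard routines. Halperin and Zwick \cite{HZ01} find a spanning tree,
Las Vegas, in $O(\log V)$ time and $O(E)$ work and space. The Euler tour
technique and prefix sums \cite{TV85,JaJ92} root and number the tree and
compute sums over adjacency lists and subtrees, deterministically and within
the same bounds.
\end{proof}

\section{Future Work}
The circulation itself costs only $O(E)$ messages. The term $V\Diam$ in
Theorem~\ref{thm:main}(b) is spent on telling each edge whether it has a
partner, and we do not know whether it can be removed while keeping $O(\Diam)$
time. We also leave open whether cut vertices can be found deterministically in
$O(\Diam)$ time. By Proposition~\ref{prop:vertex}, this asks for a way to test
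the connectivity of $H_v$ without sending $v$ whole rows of its adjacency
matrix.

\end{document}
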